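# Stochastic Discretized Weak Estimation: A Convergence Proof by the Product Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stochastic Discretized Weak Estimator (SDWE) of Yazidi, Oommen, Horn and Granmo estimates a probability vector $S$ on a grid of resolution $N$. Their main result is that, for independent observations with a fixed distribution $S$, the limiting estimate has mean $S$ and componentwise variance $s_i(1-s_i)/N$. We give a short, self-contained proof. The state is written as a polynomial of degree $N$ in one variable $y$, on which an update acts, in expectation, as $\frac{y}{N}\frac{d}{dy}$. Every coefficient except the leading one therefore decays, and this determines the entire limiting distribution. The binomial and multinomial cases are settled together, for every resolution and every initial grid point, without balance equations, an ergodic theorem or an auxiliary process. The limit law and the polynomial are both known. The contribution is the short route from one to the other.

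**Keywords:** *Weak Estimators, Imaginary Sliding Window, Ehrenfest Urn, Generating Functions*

## 1 Introduction

An estimator that is meant to follow a changing source has to forget. It then keeps fluctuating even when the source stands still, and so its accuracy is described by a limiting distribution. The continuous weak estimator of Oommen and Rueda [7] behaves in this way, as does its finite-memory counterpart, the SDWE of Yazidi *et al.* [9].

The guarantees for the SDWE concern a stationary source. They are Theorems 5 and 6 of [9], whose binomial cases are Theorems 3 and 4 of that paper. They assert that the limiting estimate is unbiased, and that its variance tends to zero as the resolution grows. Their proofs also show that each component converges in distribution to a scaled binomial variable. We prove all of these statements, including the existence of the limit.

The idea is to regard the $N$ units of probability mass held by the estimator as $N$ linear factors of a polynomial. An update deletes one factor and inserts another. Deleting a uniformly chosen factor is, on average, differentiation followed by division by $N$. If the factors are centered suitably, inserting the new one is, on average, multiplication by $y$.

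## 2 Related Work and Known Proofs

Yazidi *et al.* [9] solve the stationary equations of a birth-death chain for the binomial case. They then show that each component of the multinomial estimator is a chain of the same kind.

The same process had been studied earlier under other names. As Eq. (1) below makes clear, the SDWE has the transition probabilities of Ryabko's *Imaginary Sliding Window* [8]. Ryabko obtains its joint multinomial limit from standard Markov chain theory. To bound the rate of convergence, he also realizes the counts by $N$ boxes whose contents are overwritten at random. This box argument proves the limit law by itself, and it is the simplest earlier proof known to us. We compare it with ours in Section 5.

The process is also a multicolor *Ehrenfest urn*. Kac [5] diagonalized the classical urn by generating functions. The multicolor urn is diagonalized by the multivariate Krawtchouk polynomials of Griffiths [4], as shown in the work of Khare and Zhou [6], Zhou and Lange [10], and Diaconis and Griffiths [2].

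We borrow two ideas from this literature. First, our polynomial is the Krawtchouk generating function [2, Eq. (4)], restricted to a line and with its coefficients reversed. Our identity (3) is thus a compact form of the known eigenfunction relation. Second, it is standard to represent the removal of a ball by differentiation and its insertion by multiplication [1, 3]. No result from these papers is assumed below.

### 2.1 Contributions of the Paper

- We derive the convergence theorems of [9] from one application of the product rule. The same computation shows that the limit exists and identifies it.
- The proof gives the joint limit law, with no separate binomial stage.
- It applies unchanged when some of the $s_i$ vanish, when $N$ is not a multiple of the number of outcomes, and when the initial estimate is not uniform.

## 3 The SDWE for Binomial and Multinomial Distributions

### 3.1 Definitions

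Let $r\ge2$ and $N\ge1$ be integers, and let $S=[s_1,\dots,s_r]^T$ be a probability vector. The observations $x(0),x(1),\dots$ are independent, and each equals $i$ with probability $s_i$. The estimate at time $t$ is $P(t)=[p_1(t),\dots,p_r(t)]^T=K(t)/N$, where the count vector $K(t)$ lies in the finite set

$$\Omega=\{k\in\mathbb Z_{\ge0}^r : k_1+\dots+k_r=N\}.$$

The initial vector $K(0)$ is any point of $\Omega$. When $x(t)=i$, the SDWE [9, Eqs. (17)–(19)] acts as follows, using fresh random numbers:

- With probability $p_i(t)$, it leaves the estimate unchanged.
- Otherwise, it selects $j\ne i$ with probability $p_j(t)/(1-p_i(t))$, and moves the mass $1/N$ from $p_j$ to $p_i$.

For $r=2$ the index $j$ is forced, and this is the binomial scheme [9, Eqs. (7)–(9)].

### 3.2 The Update as an Exchange

Given $x(t)=i$, an index $j\neq i$ is selected with overall probability $p_j(t)$. Leaving the estimate unchanged amounts to selecting $j=i$, which has probability $p_i(t)$. Thus, with $e_1,\dots,e_r$ denoting the unit vectors, a step from the state $k$ selects a pair $(i,j)$ and performs

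$$k\;\longrightarrow\;k+e_i-e_j,\qquad\text{the pair }(i,j)\text{ having probability } s_i\,\frac{k_j}{N}.\tag{1}$$

## 4 Convergence of the Estimator

We state two theorems under the assumptions of Section 3.1, and give one proof for both. Let $M\in\Omega$ be the vector of outcome counts in $N$ independent draws from $S$, so that $M$ is multinomial with parameters $N$ and $S$.

**Theorem 1** *Let the observations be independent with a fixed distribution $S$. For every $N\ge1$ and $K(0)\in\Omega$, the estimate $P(t)$ converges in distribution, and with all its moments, to $P(\infty)=M/N$. In particular, $E[P(\infty)]=S$.*

**Theorem 2** *Under the same assumptions, $\mathrm{Var}[p_i(\infty)]=s_i(1-s_i)/N$ for every $i$. Consequently, $P(\infty)\to S$ in mean square as $N\to\infty$.*

**Proof:** Fix $z\in\mathbb R^r$. Put $c=\sum_i s_iz_i$ and $u_i=z_i-c$, so that $\sum_i s_iu_i=0$. To each state $k$ attach the monic polynomial of degree $N$

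$$f_k(y)=\prod_{i=1}^r(y+u_i)^{k_i}.\tag{2}$$

The move (1) inserts a factor $y+u_i$ and deletes a factor $y+u_j$. By the product rule,

$$E\big[f_{K(t+1)}(y)\,\big|\,K(t)=k\big]=\Big(\sum_i s_i(y+u_i)\Big)\Big(\sum_{j:\,k_j>0}\frac{k_j}{N}\,\frac{f_k(y)}{y+u_j}\Big)=\frac yN\,f_k'(y).\tag{3}$$

Each step therefore multiplies the coefficient of $y^m$ in $E[f_{K(t)}(y)]$ by $m/N$. The leading coefficient remains $1$ and the others tend to $0$, so $E[f_{K(t)}(y)]\to y^N$. Setting $y=c$ and writing $z^k=\prod_i z_i^{k_i}$, we obtain

$$E\big[z^{K(t)}\big]\;\longrightarrow\;\Big(\sum_i s_iz_i\Big)^N=E\big[z^M\big].\tag{4}$$

As $z$ varies, the functions $k\mapsto z^k$ span all real functions on $\Omega$, since a vector orthogonal to all of them lists the coefficients of a polynomial that vanishes identically. Hence $E[\varphi(K(t))]\to E[\varphi(M)]$ for every function $\varphi$ on $\Omega$. This gives the convergence of the distribution and of all moments.

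Finally, $M_i$ is a sum of $N$ independent Bernoulli variables with parameter $s_i$. So $M_i/N$ has mean $s_i$ and variance $s_i(1-s_i)/N$, and $E\|P(\infty)-S\|^2=\sum_i s_i(1-s_i)/N\le1/N$. $\blacksquare$

**Remarks:**

The proof is now complete, but two further facts can be read from Eq. (3).

- *Speed against accuracy.* Let $N\ge2$, take $z=e_i$, and put $D(t)=K_i(t)-Ns_i$. The coefficients of $y^{N-1}$ and $y^{N-2}$ in $f_{K(t)}$ are $D(t)$ and $Q(t)/2$, where
$$Q(t)=D(t)^2-(1-2s_i)D(t)-Ns_i(1-s_i).$$
Therefore, for $t\ge1$,
$$E[D(t)]=\Big(1-\frac1N\Big)^tD(0),\qquad E[Q(t)]=\Big(1-\frac2N\Big)^tQ(0).$$
These formulas determine the mean and variance at every finite time. They make the trade-off described in [9] exact: the bias decays over a time of order $N$, while the limiting variance is proportional to $1/N$.

- *Eigenvalues.* By Eq. (3), the coefficient of $y^m$ in $f_k$, as a function of $k$, is either zero or an eigenvector of the transition matrix with eigenvalue $m/N$. Since $z^k=f_k(c)$, these coefficients span all functions on $\Omega$ as $z$ varies. The matrix is thus diagonalizable, with eigenvalues among $0,1/N,\dots,1$. All of these occur: choose a nonconstant $z$ and an index $i$ with $u_i\ne0$, and note that $f_{Ne_i}(y)=(y+u_i)^N$ has no zero coefficient. The spectral question is left open in [9], although its answer was already available for the Ehrenfest urn [6].

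## 5 Comparison with the Earlier Proofs

Every proof has to begin by reading the transition probabilities from the update rule. We compare the work that remains after that step.

### 5.1 Comparison with the Markov Chain Proofs

The proof in [9] derives a recurrence from the stationary equations, solves it and normalizes the solution. It invokes the convergence theorem for ergodic chains, and then reduces the multinomial case to the binomial one. One can shorten the calculation by verifying the multinomial law directly, as indicated in [8]. The existence of the limit then still rests on the ergodic theorem and on checking its hypotheses. In our proof, that theorem is replaced by the fact that $(m/N)^t\to0$ for $m<N$.

The spectral treatments [2, 6] aim at finer information, and use a complete orthogonal system of multivariate polynomials. Our proof needs neither a choice of basis nor orthogonality, because evaluating $f_k$ at the single point $y=c$ already returns $z^k$.

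One can also write separate recursions for the first two moments. These give the limits of the mean and the variance, but they do not show that $P(\infty)$ exists or identify its law.

### 5.2 Comparison with the Box Argument

In its shortest form, Ryabko's argument has three stages:

1. Construct a process of $N$ labeled boxes, and check that its counts evolve as the estimator does.
2. Show that, conditionally on every box having been overwritten, the contents are independent with distribution $S$.
3. Show that the probability of this event tends to $1$.

That argument offers a good picture of the estimator, but it needs a second process and reasoning about its whole history. The proof of Section 4 stays with the given process and looks only one step ahead. Eq. (3) replaces the construction, the conditional independence argument and the covering estimate. The only addition is the elementary spanning fact proved after Eq. (4). It is in this sense that we regard the proof as simpler.

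## 6 Conclusion

For independent observations from a fixed distribution, one step of the SDWE acts in expectation as $\frac yN\frac d{dy}$ on a centered product of linear factors. This operator fixes $y^N$ and shrinks every lower power. The existence of the limit, its multinomial form, its unbiasedness and its variance all follow from that observation.

## References

[1] P. Blasiak, "On urn models, non-commutativity and operator normal forms," arXiv:1010.2445, 2010.

[2] P. Diaconis and R. Griffiths, "An introduction to multivariate Krawtchouk polynomials and their applications," arXiv:1309.0112, 2013.

[3] P. Flajolet, P. Dumas, and V. Puyhaubert, "Some exactly solvable models of urn process theory," in *Fourth Colloquium on Mathematics and Computer Science*, DMTCS Proceedings, vol. AG, 2006, pp. 59–118.

[4] R. C. Griffiths, "Orthogonal polynomials on the multinomial distribution," *Australian Journal of Statistics*, vol. 13, pp. 27–35, 1971.

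[5] M. Kac, "Random walk and the theory of Brownian motion," *American Mathematical Monthly*, vol. 54, pp. 369–391, 1947.

[6] K. Khare and H. Zhou, "Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions," *Annals of Applied Probability*, vol. 19, no. 2, pp. 737–777, 2009.

[7] B. J. Oommen and L. Rueda, "Stochastic learning-based weak estimation of multinomial random variables and its applications to pattern recognition in non-stationary environments," *Pattern Recognition*, vol. 39, no. 3, pp. 328–341, 2006.

[8] B. Ryabko, "The imaginary sliding window as a new data structure for adaptive algorithms," arXiv:0809.4743, 2008.

[9] A. Yazidi, B. J. Oommen, G. Horn, and O.-C. Granmo, "Stochastic discretized learning-based weak estimation: A novel estimation method for non-stationary environments," *Pattern Recognition*, vol. 60, pp. 430–443, 2016.

[10] H. Zhou and K. Lange, "Composition Markov chains of multinomial type," *Advances in Applied Probability*, vol. 41, no. 1, pp. 270–291, 2009.
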